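\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\QED}{\hfill QED}
\newcommand{\Order}{\mbox{\rm O}}
\newcommand{\bp}{\overline{\pi}}
\newcommand{\bM}{\overline{M}}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}

\begin{document}

\begin{center}
{\LARGE A Dichotomy for Sets of Popular Matchings \\[1mm]
Defined by One-Sided Preferences}\\
\vspace{8mm}
{\large Claude. Autonomous unpublished manuscript}
\end{center}

\begin{quote}
{\bf Abstract}
In this paper, we prove a dichotomy for popular matchings with one-sided preferences. A ballot lists the skew-symmetric margins by which an applicant votes between her posts, each of which she prefers to being unmatched. For every class of ballots, exactly one of two cases occurs. In the first, the popular matchings of every instance form a (possibly empty) face of the matching polytope, even under a loopless matroid constraint, and for integer margins a minimum cost one can be found in pseudo-polynomial time. In the second, already without a matroid constraint, the minimum cost problem is NP-hard and some popular matching polytopes with $m$ acceptable pairs have extension complexity $2^{\Omega(m/\log m)}$.

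For unweighted partial orders, the first case occurs exactly when every maximal post is preferred to every non-maximal post. For arbitrary voter weights, and acyclic integer ballots on which each post has its largest margin against being unmatched, it occurs for just two kinds of electorate: utilitarian voters, and majority voters with weak orders and rank-dependent weights.
\end{quote}

\section{Introduction}

In this paper, we ask for which kinds of voters the set of popular matchings has a description that permits optimization. Popularity goes back to G\"ardenfors~\cite{G75}, and Abraham et al.~\cite{AIKM} solved the existence problem for one-sided preference lists. Optimal popular matchings for strict lists were studied in~\cite{KN,MI}. For lists with ties, Matsui and Hamaguchi~\cite{MH} showed that a single dual solution describes all popular matchings. These matchings therefore form a face of the matching polytope (see also~\cite{KT}).

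The model has been extended to weighted voters~\cite{Mestre,IKMT}, partial orders and penalties for unmatched applicants~\cite{assign}, matroid constraints~\cite{KMSY}, and integer comparison margins~\cite{Csaji}. Results on optimization have been obtained one model at a time. Kavitha, Makino, Schlotter and Yokoi~\cite{KMSY} described the popular polytope for unweighted weak orders under a matroid constraint. On the other hand, the minimum cost problem is NP-hard for popular assignments~\cite{assign}, popular arborescences~\cite{KMSY}, and popular branchings with partial orders~\cite{branch}.

We show that, unless P $=$ NP, a description of the type found in~\cite{MH} is necessary for polynomial time optimization. Fix any class of ballots; no closure property is assumed. If a single instance over the class, with any loopless matroid, lacks a dual solution common to all its popular matchings, then the same ballots encode the vertex cover problem in ordinary bipartite instances. We then locate the boundary explicitly for partial orders, and for weighted voters under a regularity assumption.

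\section{Main Result}

A {\em ballot} consists of a finite nonempty set $Q$ of {\em options} and real {\em margins}
\[
 v(e,f)=-v(f,e) \qquad (e,f\in Q\cup\{\bot\}).
\]
The number $v(e,f)$ is the vote cast for $e$ against $f$; such comparisons appear in~\cite{Fish,Csaji}. The symbol $\bot$ denotes the {\em last resort}, and we assume $u(e):=v(e,\bot)>0$ for every $e\in Q$. A partial order $\succ$ on $Q$ is regarded as the ballot with $u\equiv1$, $v(e,f)=1$ for $e\succ f$, and $v(e,f)=0$ for incomparable $e,f$. Giving a voter a weight multiplies her margins by that weight.

Let $\Gamma$ be a class of ballots. An {\em instance over} $\Gamma$ has a finite set $A$ of applicants, disjoint copies $(E_a,v_a)$, $a\in A$, of ballots in $\Gamma$, and a loopless matroid on $E=\bigcup_a E_a$. We put $m=|E|$. A {\em matching} is an independent set $M$ with at most one element in each $E_a$. We write $M(a)$ for that element, or $M(a)=\bot$ if there is none, and say that $a$ {\em holds} $M(a)$. A matching $M$ is {\em popular} if
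\[
 \Delta(N,M):=\sum_{a\in A}v_a(N(a),M(a))\le 0
\]
for every matching $N$. The {\em matching polytope} and the {\em popular polytope} are the convex hulls in $\mathbb R^E$ of the matchings and of the popular matchings. Given costs $c_a:E_a\cup\{\bot\}\to\mathbb Q$, the cost of $M$ is $\sum_a c_a(M(a))$.

An instance is {\em ordinary} if each option is placed on a {\em post}, the options of one applicant lie on distinct posts, and a set is independent exactly when it uses no post twice. This is the usual bipartite model. Other matroids express, for example, capacities and branchings. Our starting point is the following result.

\begin{Theorem}[{\rm Matsui and Hamaguchi~}\cite{MH}]\label{th:MH}
Consider an ordinary instance whose ballots are weak orders and which has a popular matching. There are sets $\widetilde E_a\subseteq E_a\cup\{\bot\}$ and a set $\widetilde P$ of posts such that the popular matchings are the matchings that fill $\widetilde P$ and satisfy $M(a)\in\widetilde E_a$ for all $a$.
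\end{Theorem}

A {\em price vector} is a function $\pi:E\cup\{\bot\}\to\mathbb R_{\ge0}$ with $\pi(\bot)=0$. Let $R(\pi)$ be the largest total price of an independent set. An independent set attaining it is {\em $\pi$-maximum}. The {\em demand set} of $a$ is
\[
 D_a(\pi)=\{e\in E_a\cup\{\bot\}\mid
 \pi(f)\ge\pi(e)+v_a(f,e)\;\;(\forall f\in E_a\cup\{\bot\})\}.
\]
We call $\pi$ a {\em certificate} of a matching $M$ if $M$ is $\pi$-maximum and $M(a)\in D_a(\pi)$ for all $a$. A matching is popular exactly when it has a certificate (Lemma~\ref{lem:dual}). A certificate is {\em universal} if it certifies every popular matching.

The matchings certified by a fixed $\pi$ are the vertices of a face of the matching polytope. Indeed, they are selected by making valid inequalities tight: $\pi^\top x\le R(\pi)$, $x(e)\ge0$ for $e\in E_a\setminus D_a(\pi)$, and $x(E_a)\le1$ when $\bot\notin D_a(\pi)$.

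In an ordinary instance we may raise the price of every option to the largest price on its post. All matchings that were certified remain certified. For ordinary instances we may thus attach prices to posts, and $\pi$-maximality then means that unmatched posts have price $0$. A universal certificate gives precisely a description as in Theorem~\ref{th:MH}.

We can now state the dichotomy.

\begin{Theorem}\label{th:main}
Every class $\Gamma$ of ballots satisfies exactly one of the following.
\begin{itemize}
\item[\rm (A)] Every instance over $\Gamma$ that has a popular matching has a universal certificate. Its popular polytope is therefore a face of its matching polytope.
\item[\rm (B)] From every graph $H$ one can construct in linear time an ordinary instance $I_H$, over a fixed finite subset of $\Gamma$ and with costs in $\{0,1\}$, such that the minimum cost of a popular matching equals the vertex cover number of $H$. Moreover, the vertex cover polytope of $H$ is a coordinate projection of a face of the popular polytope of $I_H$.
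\end{itemize}
\end{Theorem}

We call $\Gamma$ {\em facial} in case~(A). Statement~(A) concerns all loopless matroids, while (B) uses only ordinary instances. Hence a face description valid for all ordinary instances over a class always extends to matroid constraints.

A partial order has a {\em tied top} if every maximal element is preferred to every non-maximal element.

\begin{Theorem}\label{th:poset}
A class of partial orders is facial if and only if each of its members has a tied top. In particular, a class of partial orders closed under deleting options is facial if and only if it consists of weak orders.
\end{Theorem}

For any ballot, write $e\succ f$ when $v(e,f)>0$. The ballot is {\em regular} if $\succ$ is acyclic and $v(e,f)\le u(e)$ for all $e,f\in Q$. Two kinds of regular ballots are of special interest. A ballot is {\em utilitarian} if $v(e,f)=u(e)-u(f)$ for all $e,f\in Q$. It is {\em majoritarian} if $\succ$ is a weak order, $u$ is constant on each tie, and $v(e,f)=u(e)$ whenever $e\succ f$. Constant $u$ gives the weighted voters of~\cite{Mestre}.

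\begin{Theorem}\label{th:weight}
Let $\Gamma$ be a class of regular ballots with integer margins, closed under multiplication by positive integers. Then $\Gamma$ is facial if and only if all its ballots are utilitarian or all its ballots are majoritarian.
\end{Theorem}

For weights that depend only on the applicant, characterizations and algorithms were given in~\cite{Mestre} and, with a matroid constraint, in~\cite{IKMT}. Our positive results on majoritarian ballots overlap with that work. The algorithmic consequences of the three theorems are stated in Section~\ref{sec:opt}.

\section{Characterization of Facial Classes}

We use standard facts on the greedy algorithm, matroid intersection, submodular minimization and potentials in digraphs, all of which can be found in~\cite{Sch}.

\subsection{Certificates}

The first lemma is the usual duality argument for popularity; compare~\cite{assign,KMSY,Csaji}.

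\begin{Lemma}\label{lem:dual}
A matching is popular if and only if it has a certificate.
\end{Lemma}

\noindent{\bf Proof.}
If $\pi$ certifies $M$, then every matching $N$ satisfies
\begin{equation}\label{eq:weak}
 \Delta(N,M)\le\sum_a\bigl(\pi(N(a))-\pi(M(a))\bigr)=\pi(N)-\pi(M)\le0.
\end{equation}
Conversely, let $M$ be popular. Put $w(f)=v_a(f,M(a))-v_a(\bot,M(a))$ for $f\in E_a$, and $w(\bot)=0$. Then $w(N)-w(M)=\Delta(N,M)$, so $M$ has maximum weight. Edmonds' description of the matroid intersection polytope gives optimal dual variables $y_S\ge0$ for $S\subseteq E$ and $z_a\ge0$ for $a\in A$. Put $\pi(f)=\sum_{S\ni f}y_S$. By complementary slackness, $M$ contains a base of every $S$ with $y_S>0$, and so $M$ is $\pi$-maximum. Also
\[
 w(f)-\pi(f)\le z_a=w(M(a))-\pi(M(a))\qquad(f\in E_a\cup\{\bot\}),
\]
which says that $M(a)\in D_a(\pi)$.
\QED

\medskip

The {\em exchange arcs} of an independent set $M$ are the following arcs of length $0$ on $E\cup\{\bot\}$:
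\begin{itemize}
\item $\bot\to f$ for every $f\in E$;
\item $f\to\bot$ if $f\notin M$ and $M+f$ is independent;
\item $f\to e$ if $M+f$ is dependent and $e\in M$ lies in its circuit.
\end{itemize}
The set $M$ is $\pi$-maximum exactly when $\pi$ does not decrease along any of these arcs. For a matching $M$, add the {\em applicant arcs} $M(a)\to f$ of length $v_a(f,M(a))$, for all $a$ and all $f\in E_a\cup\{\bot\}$ other than $M(a)$. Call the resulting digraph $G(M)$. The certificates of $M$ are the functions with $\pi(\bot)=0$ that increase along each arc by at least its length.

Every vertex lies on a path from $\bot$ and, as the matroid is loopless, on a path to $\bot$. Hence the certificates of a popular matching $M$ form a polytope, which is integral if the margins are integers. The least value of $\pi(e)$ on this polytope is the length of a longest path from $\bot$ to $e$. The greatest value is minus the length of a longest path from $e$ to $\bot$.

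Given price vectors $\pi$ and $\rho$, we call $(\pi(e),\rho(e))$ the {\em color} of $e$. We write $\vee$ and $\wedge$ for the pointwise maximum and minimum.

\begin{Lemma}\label{lem:mix}
Let each of the independent sets $M,N$ be both $\pi$-maximum and $\rho$-maximum.
\begin{itemize}
\item[\rm (i)] They have equally many elements of each color other than $(0,0)$.
\item[\rm (ii)] A set $L$ that agrees on each color class with $M$ or with $N$ is independent. It is $((\pi-t)\vee\rho)$-maximum for every constant $t\ge0$.
\end{itemize}
\end{Lemma}

\noindent{\bf Proof.}
Choose $s>0$ so that $w=\pi+s\rho$ distinguishes the colors. Both $M$ and $N$ are $w$-maximum. For each color class, contract all classes of larger weight and restrict to that class. By the greedy algorithm, the $w$-maximum sets are obtained by choosing a base of each such minor of positive weight and an independent set of the minor of weight $0$. This proves (i), and shows that $L$ is $w$-maximum. Thus $\pi(L)+s\rho(L)=R(\pi)+sR(\rho)$, so $L$ is both $\pi$-maximum and $\rho$-maximum. Neither $\pi$ nor $\rho$ decreases along an exchange arc of $L$, and therefore neither does $(\pi-t)\vee\rho$.
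\QED

\medskip

We say that $e\in E_a\cup\{\bot\}$ is a {\em popular option} of $a$ if she holds it in some popular matching. A {\em certificate} without further qualification is a certificate of some matching.

\begin{Lemma}\label{lem:rigid}
Suppose that a popular matching exists.
\begin{itemize}
\item[\rm (i)] Every popular matching is $\pi$-maximum for every certificate $\pi$.
\item[\rm (ii)] There is a pointwise greatest certificate $\bp$.
\item[\rm (iii)] If $e,f$ are popular options of $a$, then $\pi(e)-\pi(f)=v_a(e,f)$ for every certificate $\pi$.
\end{itemize}
\end{Lemma}

\noindent{\bf Proof.}
Let $\pi$ certify $M$ and let $\rho$ certify $N$. Skew-symmetry gives $\Delta(N,M)=0$, so equality holds throughout~(\ref{eq:weak}). This proves (i), together with
\begin{equation}\label{eq:tight}
 \pi(N(a))-\pi(M(a))=v_a(N(a),M(a))\qquad(a\in A).
\end{equation}
By symmetry the same equation holds for $\rho$. Hence $\delta=\pi-\rho$ satisfies $\delta(M(a))=\delta(N(a))$. For $t\ge0$, define
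\begin{equation}\label{eq:Lt}
 L_t(a)=\begin{cases}M(a)&(\mbox{if }\delta(M(a))>t),\\ N(a)&(\mbox{otherwise}).\end{cases}
\end{equation}
By Lemma~\ref{lem:mix}, $L_t$ is a matching and is maximum for $\pi_t=(\pi-t)\vee\rho$. In the first case of~(\ref{eq:Lt}), we have $\pi_t\ge\pi-t$ with equality at $L_t(a)$. In the second, $\pi_t\ge\rho$ with equality at $L_t(a)$. In both cases $L_t(a)\in D_a(\pi_t)$, so $\pi_t$ certifies $L_t$. Taking $t=0$, we see that the compact set of all certificates is closed under $\vee$. This proves (ii).

The curves $t\mapsto(\bp-t)\vee\rho$ join $\bp$ to every certificate $\rho$ within the set of certificates. By~(\ref{eq:tight}), if $\pi$ certifies $M$ then
\[
 \pi(e)-\pi(f)=v_a(e,M(a))-v_a(f,M(a)).
\]
The right side takes finitely many values, so by continuity the left side is the same for all certificates. Choosing $M$ with $M(a)=f$ gives (iii).
\QED

\subsection{An obstruction to a universal certificate}

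Fix an instance $I$ that has a popular matching but no universal certificate. Let $\bM$ be a matching certified by $\bp$. Let $G$ be the union of the digraphs $G(M)$ over all popular $M$. Let $\lambda(e)$ be the least price of $e$ over all certificates. The vector $\lambda$ need not be a certificate. However, by Lemma~\ref{lem:rigid}, it does not decrease along exchange arcs of $G$ and it satisfies the equations in (iii).

We next define a threshold $h$ between $\lambda$ and $\bp$. For each popular matching $N$, fix a certificate $\rho$ and use colors with respect to $(\bp,\rho)$. By Lemma~\ref{lem:mix}(i), the families $(N(b))_{b\in A}$ and $(\bM(b))_{b\in A}$ have the same multiset of colors. We can therefore fix a permutation $\sigma$ of $\{b\mid N(b)\ne\bM(b)\}$ such that $N(b)$ and $\bM(\sigma(b))$ have the same color. For $b$ in this set, put
\begin{equation}\label{eq:xi}
 \xi(N,b)=\max_{b',\,f}\;\bigl\{\bp(N(b'))+v_{b'}(f,N(b'))-\bp(f)\bigr\},
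\end{equation}
where $b'$ ranges over the $\sigma$-cycle of $b$, and $f$ over $E_{b'}\cup\{\bot\}$.

By Lemma~\ref{lem:rigid}(iii), $\bp-\rho$ has a constant value $\delta$ on the options $N(b')$ and $\bM(b')$ of this cycle. Each term in~(\ref{eq:xi}) is at most $\delta+\rho(f)-\bp(f)\le\delta$, and the terms with $f\in\{N(b'),\bM(b')\}$ vanish. Thus
\begin{equation}\label{eq:delta}
 0\le\xi(N,b)\le\delta .
\end{equation}
Define
\[
 h(e)=\bp(e)-\max\{\xi(N,b)\mid N \mbox{ popular},\; N(b)=e\ne\bM(b)\},
\]
where an empty maximum is $0$. Then $\lambda\le h\le\bp$ by~(\ref{eq:delta}). Moreover,
\begin{equation}\label{eq:h}
 h(e)+\ell\le\bp(f)\qquad\mbox{for every arc $e\to f$ of $G$ of length $\ell$.}
\end{equation}
For exchange arcs and applicant arcs of $\bM$, this holds even with $\bp(e)$ in place of $h(e)$. For the other applicant arcs it follows from~(\ref{eq:xi}).

The {\em value} of a walk $e_0,\dots,e_k$ in $G$ is $\lambda(e_0)$ plus its length. We call the walk {\em excessive} if its value exceeds $h(e_k)$.

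\begin{Lemma}\label{lem:walk}
An excessive walk exists. Choose one, $e_0,\dots,e_k$, with the fewest arcs. Let $r_i$ be the value of $e_0,\dots,e_i$. For $i\ge1$, let $r'_i$ be the largest value of $e_j,\dots,e_i$ with $1\le j\le i$. Then the following hold.
\begin{itemize}
\item[\rm (i)] We have $k\ge1$, $\;0\le r_i\le h(e_i)$ for $i<k$, and $h(e_k)<r_k\le\bp(e_k)$.
\item[\rm (ii)] For $1\le i\le k$, we have $0\le r'_i\le h(e_i)$ and $e_i\ne\bot$.
\item[\rm (iii)] The first arc is an applicant arc. Its applicant $a$ has a popular option $e'\notin\{e_0,e_1\}$ with $\lambda(e')+v_a(e_1,e')\le r'_1$.
\end{itemize}
\end{Lemma}

\noindent{\bf Proof.}
Suppose that no walk is excessive. Let $\pi(e)$ be the supremum of the values of walks ending at $e$, including the walk with no arcs. Then $\lambda\le\pi\le h$, so $\pi(\bot)=0$. Along each arc of $G$, $\pi$ increases by at least the length. Thus $\pi$ is universal, a contradiction.

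Since $\lambda\le h$, we have $k\ge1$. Minimality gives the stated upper bounds by $h$, and~(\ref{eq:h}) then gives $r_k\le\bp(e_k)$. For $i\ge1$ we have $r_i>\lambda(e_i)$, since otherwise $e_i,\dots,e_k$ would be excessive. Hence $0<r_i\le\bp(e_i)$ and $e_i\ne\bot$. Also $r'_i\ge\lambda(e_i)\ge0$. This proves (i) and (ii).

As $r_1>\lambda(e_1)$, the first arc is not an exchange arc, and $e_1$ is not a popular option of its applicant $a$. Choose a matching $M$ with a certificate $\pi$ such that $\pi(e_1)=\lambda(e_1)$, and put $e'=M(a)$. Then $e'\ne e_1$ and
\[
 \lambda(e')+v_a(e_1,e')\le\pi(e')+v_a(e_1,e')\le\pi(e_1)=r'_1<r_1.
\]
In particular $e'\ne e_0$.
\QED

\subsection{Encoding vertex covers}

We now build ordinary instances from copies of the ballots of $I$. Each vertex of a graph will be represented by a switch that tolerates the price $r_k$ only when it is on. Each edge will force this price on one of its two switches. Every new applicant has one or two {\em prescribed} options, and she {\em deviates} if she holds anything else.

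\smallskip\noindent{\bf Anchors.}
Suppose that a ballot has an option $e^*$ with $v(f,e^*)\le0$ for all $f$. Let $K$ be at least the size of every ballot in use. Take $K$ posts, called {\em anchors}, and $K$ applicants with this ballot. The $i$th applicant has her prescribed option $e^*$ on the $i$th anchor and her other options on other anchors. Any common anchor price in $[0,u(e^*)]$ makes each of them demand $e^*$. While they hold $e^*$, no certificate gives an anchor a price above $u(e^*)$.

Here we use the price $\Pi=\max_e\bp(e)$, which is positive by Lemma~\ref{lem:walk}. Since the matroid is loopless, $\Pi$ is attained at some $e^*\in\bM$. This option is demanded at $\bp$, so $v(f,e^*)\le0$ for all $f$, and $\Pi\le u(e^*)$. From now on, options whose posts are not specified are placed on anchors, distinct for each applicant.

Call a price $r$ {\em safe} for an option $e$ of an applicant $b$ if $r+v_b(f,e)\le\bp(f)$ for all $f\in E_b\cup\{\bot\}$. A copy of $b$ who holds $e$ at a safe price satisfies her demand inequalities toward the anchors and toward $\bot$. By~(\ref{eq:h}), every $r\le h(e)$ is safe for a popular option $e$. If $\pi$ certifies $M$, then $\pi(M(b))$ is safe for $M(b)$.

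\smallskip\noindent{\bf Chains.}
Consider a walk in $G$ on which $\bot$ occurs at most as an end. Create a new post for each position other than $\bot$, and merge consecutive posts joined by an exchange arc. For each applicant arc $e\to f$, create a copy of its applicant with $e$ and $f$ at the corresponding positions, and prescribe $e$. We call the result the {\em chain} of the walk.

If nobody in a chain deviates, then in any certificate the price rises from its start to its end by at least the length of the walk. When the last arc is an exchange arc into $\bot$, this uses that the last post is unmatched. That will be the case below.

\smallskip\noindent{\bf Switches.}
Put $\xi=\bp(e_k)-h(e_k)>0$, and choose $N,b$ with $N(b)=e_k$ and $\xi(N,b)=\xi$. Take copies $b_1,\dots,b_s$ of the applicants on the $\sigma$-cycle of $b$, in cyclic order starting with $b$. If the cycle has length one, traverse it twice. By~(\ref{eq:delta}), none of $N(b_i),\bM(b_i)$ is $\bot$.

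Create posts $q_1,\dots,q_s$, with indices modulo $s$. Applicant $b_i$ has the prescribed options $\bM(b_i)$ on $q_i$ and $N(b_i)$ on $q_{i+1}$. The switch is {\em on} if every $b_i$ holds $q_i$, and {\em off} if every $b_i$ holds $q_{i+1}$. Without deviations these are the only possibilities. We call $q_2$, which carries $e_k$, the {\em input}.

Let $(b',f)$ attain the maximum in~(\ref{eq:xi}). Then $f\notin\{N(b'),\bM(b')\}$. Since $\bp$ is the greatest certificate of $\bM$, there is a path of length $-\bp(f)$ from $f$ to $\bot$ in $G(\bM)$, and all its arcs are tight for $\bp$. Add its chain to the switch, and place the option $f$ of one copy of $b'$ on the first post. If $f=\bot$, nothing is added.

Put $p_i=\bp(\bM(b_i))=\bp(N(b_{i-1}))$. By Lemma~\ref{lem:rigid}(iii), the margin of $b_i$ for $q_{i+1}$ against $q_i$ is $p_{i+1}-p_i$. Give the chain the prices $\bp$. Give $q_i$ the price $p_i$ when the switch is on, and $p_i-\xi$ when it is off. These prices are nonnegative by~(\ref{eq:delta}), and safe by~(\ref{eq:xi}) and the choice of $\bM$. We obtain:
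\begin{itemize}
\item[(S1)] All demand inequalities in a switch can be met, with price $0$ on any unmatched post, so that the input has price $\bp(e_k)$ if the switch is on and $h(e_k)$ if it is off.
\item[(S2)] If a switch is off and nobody in it deviates, every certificate gives its input a price at most $h(e_k)$.
\end{itemize}
To see (S2), note that the inequalities around the cycle force the prices of the $q_i$ to be $p_i-\eta$ for a common $\eta$. The chain bounds the price of $f$ by $\bp(f)$. The inequality of $b'$ toward $f$ then gives $\eta\ge\xi$.

\smallskip\noindent{\bf Edge gadgets.}
Choose a matching $M$ of $I$ with a certificate $\pi$ such that $\pi(e_0)=\lambda(e_0)$. There is a path of length $\lambda(e_0)$ from $\bot$ to $e_0$ in $G(M)$, and all its arcs are tight for $\pi$. The gadget of an edge has three parts.
\begin{itemize}
\item The chain of this path, called the {\em stem}. It is empty if $e_0=\bot$.
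\item Two chains of the walk $e_1,\dots,e_k$, called {\em branches}, one for each endpoint. The last post of a branch is identified with the input of that endpoint's switch.
\item Two copies of the applicant $a$ of Lemma~\ref{lem:walk}(iii), called {\em twins}, one for each branch. Both have the prescribed options $e_0$ and $e'$. Both place $e_0$ on the last post of the stem and $e'$ on one common new post, except that $\bot$ needs no post. Each places $e_1$ on the first post of her own branch.
\end{itemize}

\noindent{\bf Proof of Theorem~\ref{th:main}.}
Suppose that (A) fails, and let $I$ be a witness. The instance $I_H$ consists of the anchors, a switch for each vertex of $H$, and a gadget for each edge. Each piece has a size depending only on $I$. Charge $1$ for every deviation, and charge $1$ in each switch if $b_1$ holds $q_1$.

Let $X$ be a vertex cover. We construct a popular matching without deviations whose switches are on exactly at $X$. For each edge, choose an endpoint in $X$. Its twin holds $e_0$, and the other twin holds $e'$.

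Price the anchors at $\Pi$, the switches as in (S1), and the stems by $\pi$. The twins' options $e_0,e'$ have prices $\lambda(e_0),\lambda(e')$. Apart from its input, the branch of the chosen endpoint has the prices $r_i$, and the other branch has the prices $r'_i$. A merged post takes the value of its last position.

By Lemma~\ref{lem:walk}, the twins and the branch applicants hold popular options at prices at most $h$, and these prices are safe. The inequalities between $e_0$ and $e'$ are tight, because $\lambda(e_0)-\lambda(e')=v_a(e_0,e')$. The inequalities toward and along the branches follow from Lemma~\ref{lem:walk}(iii) and the definitions of $r_i,r'_i$. They also hold at the inputs: the chosen input has price $\bp(e_k)\ge r_k$, and every input has price at least $h(e_k)\ge r'_k$. Every post outside the switches is matched. Hence the matching is popular, and its cost is $|X|$.

Conversely, take a popular matching of $I_H$ and a certificate. Consider an edge such that nobody deviates in its gadget or in its two switches. Some twin holds $e_0$. Otherwise both hold $e'=\bot$ and the post of $e_0$ is unmatched, so moving a twin to it wins a vote. The stem forces the price of $e_0$ to be at least $\lambda(e_0)$. The twin holding $e_0$ and her branch then force a price of at least $r_k>h(e_k)$ on an input. By (S2), that switch is on.

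We therefore obtain a vertex cover by taking each vertex whose switch has positive cost and one endpoint of each edge whose gadget has positive cost. Its size is at most the cost of the matching. This proves the assertion on costs. The popular matchings without deviations span a face of the popular polytope. By the two directions above, the coordinates ``$b_1$ holds $q_1$'' map them onto the vertex covers of $H$. Thus (B) holds.

Finally, the {\em extension complexity} of a polytope is the least number of facets of a polytope projecting onto it. It does not increase under taking faces or projections. G\"o\"os, Jain and Watson~\cite{GJW} constructed $n$-vertex graphs of bounded degree whose independent set polytopes, and hence vertex cover polytopes, have extension complexity $2^{\Omega(n/\log n)}$. Under (A), popular polytopes of ordinary instances have $\Order(m)$ facets. So (A) and (B) cannot both hold.
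\QED

\subsection{Partial orders and weighted voters}

To establish (B), it now suffices to find two popular matchings with no common certificate. In the examples below, unspecified options again lie on anchors, and the anchor applicants hold their prescribed options.

\medskip\noindent{\bf Proof of Theorem~\ref{th:poset}.}
Assume that all tops are tied. We show that $\bp$ is universal. Integer certificates, among them $\bp$, take values in $\{0,1\}$. Let $N$ be popular with an integer certificate $\rho$. By Lemma~\ref{lem:rigid}(i), we need only show $N(a)\in D_a(\bp)$. If $\bp(N(a))=\rho(N(a))$, this follows from $\bp\ge\rho$. Otherwise Lemma~\ref{lem:rigid}(iii) gives $\bp(N(a))=\bp(\bM(a))=1$ and $v_a(N(a),\bM(a))=0$. An option demanded at price $1$ is maximal, so $\bM(a)$ is maximal. As the top is tied, $N(a)$ is also maximal and has the same margins as $\bM(a)$. Hence it is demanded.

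Conversely, let a member have a maximal element $y$ and a non-maximal element $z$ with $y\not\succ z$. Choose $x\succ z$. We use only this ballot, with anchors of price $1$. Applicant $a$ places $(y,z)$ on posts $(p,q)$, and $b$ places them on $(q,p)$. Applicant $c$ places $y,z$ on two posts of her own and $x$ on $p$.

If $a,b$ hold $y$ and $c$ holds $z$, then price $1$ on $p,q$ and price $0$ on the posts of $c$ form a certificate. Because of $c$, every certificate has price at least $1$ on $p$. If $a,b$ hold $z$ and $c$ holds $y$, then price $0$ on all four posts gives a certificate. Now every certificate has price $0$ on $p$, since $b$ prefers an anchor to it. So no certificate is universal.

For the last assertion, a partial order that is not a weak order contains $x\succ z$ and an element $y$ incomparable to both. The top of this suborder is not tied.
\QED

\medskip\noindent{\bf Proof of Theorem~\ref{th:weight}.}
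For utilitarian ballots, $D_a(\pi)$ consists of the maximizers of $u-\pi$, where $u(\bot)=0$. By Lemma~\ref{lem:rigid}, every certificate is universal.

For majoritarian ballots, let $\rho$ certify $N$, and put $B=\{a\mid\bp(N(a))>\rho(N(a))\}$. As above, $N(a)\in D_a(\bp)$ for $a\notin B$. For $a\in B$, neither $N(a)$ nor $\bM(a)$ is $\bot$. If $\bM(a)\succ N(a)$, then
\[
 \bp(\bM(a))=\bp(N(a))+u(\bM(a))>u(\bM(a)),
\]
which violates the inequality toward $\bot$. Hence $\bp(\bM(a))\le\bp(N(a))$ on $B$. By Lemma~\ref{lem:mix}(i), the two sides have the same sum over $B$, so they are equal for each $a\in B$. Thus $N(a)$ and $\bM(a)$ are tied and have the same price, and $N(a)\in D_a(\bp)$. So $\bp$ is universal.

Now suppose that $\Gamma$ is neither entirely utilitarian nor entirely majoritarian. We may use rational weights, since denominators can be cleared at the end. By acyclicity and scaling, anchors with any positive rational maximum price are available. Unless stated otherwise, we take this price very large.

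We first construct a gadget with two states in which the greatest feasible prices of a certain post are $h$ and $h'$, with $0<h<h'$. For distinct options $e,e'$ of a ballot with $t=v(e,e')\ge0$, call $e$ {\em upper} and $e'$ {\em lower}. Put $\alpha=u(e)-t\ge0$ and $\beta=u(e')>0$. At prices $r+t$ and $r$, the inequality toward $\bot$ reads $r\le\alpha$ for a holder of $e$, and $r\le\beta$ for a holder of $e'$. In each case below, the gadget is an alternating cycle and its states are the two perfect matchings of the cycle. In either state, the inequalities around the cycle fix all price differences.

{\em Case 1: some pair has $0<\alpha\ne\beta$.}
Take three posts, with prices $r$, $r+\varepsilon t$ and $r+t$. Copies of weights $\varepsilon$, $1-\varepsilon$ and $1$ place $(e',e)$ on the first and second, the second and third, and the first and third posts, respectively. The greatest values of $r$ in the two states are
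\[
 \min\{\varepsilon\beta,\;(1-\varepsilon)\beta-\varepsilon t,\;\alpha\}
 \quad\mbox{and}\quad
 \min\{\varepsilon\alpha,\;\alpha-\varepsilon u(e),\;\beta\}.
\]
For small $\varepsilon>0$, these are the distinct positive numbers $\varepsilon\beta$ and $\varepsilon\alpha$.

{\em Case 2: some pair has $\alpha=\beta$, and a third option $f$ has $t+v(f,e)\ne v(f,e')$.}
Call these two numbers $\theta'<\theta$. Regularity gives $\theta'\ge-\alpha$, so there is a rational $\gamma>0$ with $0<\gamma-\theta<\alpha$. Two copies share an upper and a lower post. The first places $f$ on a separate anchor of maximum price $\gamma$. The greatest prices of the lower post are $\gamma-\theta$ and $\min\{\alpha,\gamma-\theta'\}$, and the second is larger.

{\em Case 3: neither case applies.}
Two options with $t=0$ then have identical margins. By acyclicity, a ballot whose pairs all have $t=0$ or $\alpha=0$ is majoritarian. So some pair in $\Gamma$ has $t>0$ and $\alpha=\beta$. Also, a non-utilitarian ballot has a pair with $\alpha\ne\beta$, and hence with $\alpha=0$. Scale these two pairs to $t=1$, and let their applicants share an upper and a lower post. If the applicant with $\alpha=0$ holds the upper post, its greatest price is $1$. In the other state it is greater than $1$.

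Finally, a non-utilitarian ballot has options $e,f$ for which $u(f)$ and $u(e)+v(f,e)$ differ. Call these numbers $o<o'$, so that $o'>0$. Choose a rational $s$ slightly above $h/o'$, so that $so\le h<so'\le h'$. Add two copies of weight $s$ that share a new post for $e$. The first places $f$ on the distinguished post of the gadget.

Let one copy hold $e$ and the other hold $\bot$. This fixes the price of $e$ at $su(e)$. Depending on who holds $e$, the distinguished post needs a price of at least $so$ or at least $so'$. Combining $so$ with the state $h$, and $so'$ with the state $h'$, gives two popular matchings. They have no common certificate, since $h<so'$.
\QED

\medskip

The same test applies to popularity with penalty $t\ge2$~\cite{assign}, without voter weights. Take the single ballot $x\succ y\succ z$ with margins $1$ between options and $u\equiv t$, and use anchors of price $2$. Applicants $a,b$ place $(x,y)$ on $(p,q)$, and $a$ places $z$ on a post of her own. Applicants $c,d$ place $(y,z)$ on $(p',q')$, and $c$ places $x$ on $p$. The matchings $\{ap,bq,cq',dp'\}$ and $\{aq,bp,cp',dq'\}$ are certified by the prices $(1,0,1,0)$ and $(2,1,1,0)$ on $(p,q,p',q')$. The first forces the price of $p$ to be at most $1$, and the second forces it to be at least $2$. Thus this ballot alone satisfies~(B).

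\section{Optimal Popular Matchings}\label{sec:opt}

In this section margins are integers, $W$ is the largest margin in the instance, and the matroid is given by an independence oracle. Given nonnegative rationals $z_a(e)$ for $e\in E_a\cup\{\bot\}$, the {\em weighted number} of popular matchings is the sum of $\prod_a z_a(M(a))$ over all popular $M$.

\begin{Theorem}\label{th:alg}
Let $\Gamma$ be a class of ballots with integer margins.
\begin{itemize}
\item[\rm (i)] If $\Gamma$ is facial, then in time polynomial in the input size and $W$ we can decide whether a popular matching exists and, if so, find a universal certificate and a minimum cost popular matching. For ordinary instances, the weighted number of popular matchings then has a fully polynomial randomized approximation scheme (FPRAS), given this certificate.
\item[\rm (ii)] If all ballots are utilitarian, or all are majoritarian, the time in {\rm (i)} is polynomial with margins written in binary.
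\item[\rm (iii)] If $\Gamma$ is not facial, then already for ordinary instances the minimum cost problem is NP-hard with costs in $\{0,1\}$, some popular polytopes have extension complexity $2^{\Omega(m/\log m)}$, and the weighted number has no FPRAS unless {\rm NP $=$ RP}.
\end{itemize}
\end{Theorem}

We need to find popular matchings with forced options. The procedure below is a price version of the level algorithms of~\cite{assign,KMSY,Csaji}, and we include a proof for our setting. Let each applicant have a set of {\em allowed} members of $E_a\cup\{\bot\}$. A matching is allowed if everybody holds an allowed option; popularity is still tested against all matchings. An allowed option in $D_a(\pi)$ is {\em active}. We call $\pi$ {\em supported} if some $\pi$-maximum set consists of active options of distinct applicants.

\begin{Lemma}\label{lem:supp}
If $\pi$ is supported and an allowed matching $N$ has a certificate $\rho\le\pi$, then $\pi$ certifies an allowed matching.
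\end{Lemma}

\noindent{\bf Proof.}
Let $M$ be a supporting set and put $\delta=\pi-\rho\ge0$. We have $\delta(N(a))\ge\delta(M(a))$ for every $a$. This is trivial if $M(a)=\bot$, and otherwise follows by adding the two demand inequalities. On the other hand, $\pi(M)\ge\pi(N)$ and $\rho(N)\ge\rho(M)$ give $\delta(M)\ge\delta(N)$. So all these inequalities are equalities. Give $a$ the option $M(a)$ if $\delta(M(a))>0$, and $N(a)$ otherwise. In the latter case $\delta(N(a))=0$, so $N(a)$ is active. The resulting set is $\pi$-maximum by Lemma~\ref{lem:mix}(ii).
\QED

\begin{Lemma}\label{lem:desc}
In time polynomial in the input size and $W$, we can find an allowed popular matching or decide that none exists. If everything is allowed and a popular matching exists, we also obtain $\bp$.
\end{Lemma}

\noindent{\bf Proof.}
Start with $\pi=W$ on $E$. For $S\subseteq E^+=\{e\mid\pi(e)>0\}$, let $\nu(S)$ be the number of applicants with an active option in $S$, and put
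\[
 g(S)=R(\pi-\mathbf 1_S)-R(\pi)+\nu(S).
\]
For integer $w\ge0$, we have $R(w)=\sum_{t\ge1}\mbox{rank}\{e\mid w(e)\ge t\}$. Hence $R(w)+R(w')\ge R(w\vee w')+R(w\wedge w')$, and $g$ is submodular. Find its smallest minimizer $S$. If $S\ne\emptyset$, lower the prices on $S$ by one and repeat. There are at most $mW$ repetitions.

Let $\rho$ be an integer certificate of an allowed matching $N$. We claim that $\pi\ge\rho$ throughout. This holds initially. At a given step, put $Z=\{e\mid\pi(e)=\rho(e)\}$. Submodularity of $R$, applied to $\pi-\mathbf 1_S$ and $\rho$, gives
\[
 R(\pi-\mathbf 1_S)-R(\pi-\mathbf 1_{S\setminus Z})
 \ge R(\rho-\mathbf 1_{S\cap Z})-R(\rho)\ge-|N\cap S\cap Z|.
\]
If $N(a)\in Z$, then $N(a)$ is active. Moreover, every active option $e$ of $a$ lies in $Z$, since $\rho(e)\ge\pi(N(a))+v_a(e,N(a))\ge\pi(e)$. Therefore $\nu(S)-\nu(S\setminus Z)\ge|N\cap S\cap Z|$. It follows that $g(S\setminus Z)\le g(S)$, so $S\cap Z=\emptyset$. This proves the claim.

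At termination $g\ge0$. The $\pi$-maximum subsets of $E^+$ are the bases of a matroid, with rank function $\mbox{rk}$, say. The greedy algorithm, with ties broken against $S$, finds a set that is maximum for both $\pi$ and $\pi-\mathbf 1_S$. Hence $R(\pi)-R(\pi-\mathbf 1_S)=\mbox{rk}(E^+)-\mbox{rk}(E^+\setminus S)$. So $g\ge0$ says that
\[
 \mbox{rk}(E^+\setminus S)+\nu(S)\ge\mbox{rk}(E^+)\qquad(\forall S\subseteq E^+).
\]
By the matroid intersection theorem, $\pi$ is supported. By Lemma~\ref{lem:supp}, it remains to test whether $\pi$ certifies an allowed matching. This is a weighted matroid intersection problem. If everything is allowed, the claim applies to $\rho=\bp$, and so $\pi=\bp$.
\QED

\medskip

For majoritarian ballots, we instead fix prices from the highest downward, in the spirit of Mestre's treatment of weight classes~\cite{Mestre}.

\begin{Lemma}\label{lem:clock}
For majoritarian ballots, with everything allowed, we can find in polynomial time a supported price vector $\pi$ with $\pi\ge\rho$ for every certificate $\rho$.
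\end{Lemma}

\noindent{\bf Proof.}
An option $e\in E_a$ is demanded exactly when $\pi(e)\le u(e)$, $\;\pi(f)\ge\pi(e)+u(f)$ for all $f\succ e$, and $\pi(f)\ge\pi(e)$ for all $f$ tied with $e$.

We maintain a flat $F$ of priced elements and a base $M$ of $F$, both initially empty. For $E_a\not\subseteq F$, let $T_a$ be the set of best options of $a$ outside $F$. The {\em bid} of $a$ is the minimum of $u(e)$ and of the numbers $\pi(f)-u(f)$ with $f\succ e$, where $e\in T_a$. A nonempty set $S$ of such applicants is {\em full} if, after contracting $F$, the set $T(S)=\bigcup_{a\in S}T_a$ has a base consisting of options of distinct applicants.

Let a clock $\theta$ fall from $W$ to $0$. Whenever $\theta>0$ and some full set $S$ has all bids at least $\theta$, add such a base to $M$, replace $F$ by the span of $F\cup T(S)$, and give the new elements price $\theta$. At the end, the remaining elements get price $0$.

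There are at most $m$ extensions, and the next one occurs at the current clock value or at a current bid. By Rado's theorem, $S$ is full exactly when it minimizes the submodular function $\mbox{rank}(F\cup T(S'))-|S'|$ over $S'\subseteq S$. A given set of applicants thus contains a full set exactly when the largest minimizer over its subsets is nonempty, and that minimizer is full. So the procedure takes polynomial time.

Every element added to $M$ is demanded. Once an applicant contributes an element, all her later bids are at most $0$, so she contributes no other. Prices are assigned in nonincreasing order and $M$ spans each $F$, so $M$ is $\pi$-maximum. Thus $\pi$ is supported.

Let $\rho$ certify $N$, and suppose that $\pi\not\ge\rho$. Let $\theta>0$ be the largest $\rho(e)$ with $\pi(e)<\rho(e)$. When the clock leaves $\theta$, we have $F=\{e\mid\pi(e)\ge\theta\}$, and $F$ contains all elements with $\rho>\theta$. Let $S$ consist of the applicants with $N(a)\notin F$ and $\rho(N(a))=\theta$. Since $N$ is $\rho$-maximum, $F\cup\{N(a)\mid a\in S\}$ spans every element with $\rho\ge\theta$. In particular $S\ne\emptyset$.

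For $a\in S$ and $f\succ N(a)$, we have $\rho(f)\ge\theta+u(f)>\theta$, and hence $\pi(f)\ge\theta+u(f)$. Also $u(N(a))\ge\theta$. So $N(a)\in T_a$ and the bid of $a$ is at least $\theta$. Every element of $T_a$ has $\rho\ge\theta$, so $S$ is full. The clock therefore could not have left $\theta$, a contradiction.
\QED

\medskip\noindent{\bf Proof of Theorem~\ref{th:alg}.}
(i) Using Lemma~\ref{lem:desc}, find a popular matching $M$ and determine all popular options by forcing them one at a time. Solve the difference constraints which say that $\pi$ certifies $M$ and that every popular option is demanded. A solution exists because $\Gamma$ is facial. Every solution is universal by Lemma~\ref{lem:rigid}(i). Minimizing a cost over its face is a weighted matroid intersection problem.

In an ordinary instance, regard the last resorts as private posts and keep only demanded options. Add $d$ dummy applicants to equalize the two sides, and join them with weight $1$ to all posts of price $0$. The permanent of the resulting nonnegative matrix is $d!$ times the weighted number, and it has an FPRAS~\cite{JSV}. For weak orders, approximate counting was treated in~\cite{ACJ}.

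(ii) For utilitarian ballots, the popular matchings are those of maximum $u$-weight, and any certificate of one of them is universal. For majoritarian ballots, compute $\pi$ by Lemma~\ref{lem:clock} and test whether it certifies a matching. If a popular matching exists, Lemma~\ref{lem:supp} gives $\pi=\bp$. This certificate is universal by the proof of Theorem~\ref{th:weight}.

(iii) The first two assertions follow from Theorem~\ref{th:main}(B) and~\cite{GJW}. For the last, put $z_a(e)=\varepsilon^{c_a(e)}$ with $\varepsilon=2^{-m-2}$. If $H$ has vertex cover number $\tau$, the weighted number for $I_H$ lies in $[\varepsilon^\tau,2^m\varepsilon^\tau]$. An approximation within a factor $3/2$ determines $\tau$.
\QED

\medskip

Although general costs are hard for partial orders, the rank-based criteria of~\cite{KN,MI} remain tractable. Define the rank of an option as the number of elements in a longest chain that descends to it.

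\begin{Theorem}\label{th:rank}
Let the ballots be arbitrary partial orders. Suppose that, for each $a$, every maximal option minimizes $c_a$ on $E_a\cup\{\bot\}$. Then a minimum cost popular matching, if one exists, can be found in polynomial time. This applies to maximum cardinality, rank-maximal and fair popular matchings.
\end{Theorem}

\noindent{\bf Proof.}
Let $N$ be optimal, with an integer certificate $\rho$. Apply~(\ref{eq:Lt}) with $\pi=\bp$, $M=\bM$ and $t=0$. The matching $L_0$ is certified by $\bp$. An applicant with $L_0(a)\ne N(a)$ demands $L_0(a)$ at price $1$, so this option is maximal. Hence $L_0$ is also optimal. It suffices to compute $\bp$ by Lemma~\ref{lem:desc}, with $W=1$, and to minimize over its face. The three criteria are expressed by costs of polynomial bit length that are nondecreasing in the rank and largest at $\bot$.
\QED

\section{Discussions}

We have shown that a class of ballots either admits a universal certificate in every solvable instance or encodes vertex cover. For finite classes with integer margins, for classes of partial orders, and for the weighted classes of Theorem~\ref{th:weight}, the minimum cost popular matching problem is consequently either polynomial or NP-hard.

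Several questions remain. For a general infinite facial class, our algorithm is only pseudo-polynomial. Outside Theorems~\ref{th:poset} and~\ref{th:weight}, we have not given a test for being facial that reads the margins directly. Our hardness result for counting uses weights on the options, and we have not classified unweighted approximate counting. Finally, the proofs rely on each option having a single voter, so they do not cover two-sided preferences.

\begin{thebibliography}{99}

\bibitem{AIKM}
D.~J. Abraham, R.~W. Irving, T.~Kavitha and K.~Mehlhorn,
Popular matchings, {\em SIAM J. Comput.} 37 (2007), 1030--1045.

\bibitem{ACJ}
R.~Acharyya, S.~Chakraborty and N.~Jha,
Counting popular matchings in house allocation problems, arXiv:1312.3552.

\bibitem{Csaji}
G.~Cs\'aji,
Popular matchings under preference variation and an algorithm for popular common bases with integral comparison margins, arXiv:2310.14288.

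\bibitem{Fish}
P.~C. Fishburn,
Nontransitive measurable utility, {\em J. Math. Psychology} 26 (1982), 31--67.

\bibitem{G75}
P.~G\"ardenfors,
Match making: assignments based on bilateral preferences, {\em Behavioral Science} 20 (1975), 166--173.

\bibitem{GJW}
M.~G\"o\"os, R.~Jain and T.~Watson,
Extension complexity of independent set polytopes, {\em SIAM J. Comput.} 47 (2018), 241--269.

\bibitem{IKMT}
Y.~Iwamasa, Y.~Kobayashi, R.~Mahara and K.~Takazawa,
A matroid generalization of weighted popular matching: characterization and algorithm, arXiv:2610.17744.

\bibitem{JSV}
M.~Jerrum, A.~Sinclair and E.~Vigoda,
A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries, {\em J. ACM} 51 (2004), 671--697.

\bibitem{KT}
Y.~Kanaya and K.~Takazawa,
On the equivalence of the graph-structural and optimization-based characterizations of popular matchings, arXiv:2508.00349.

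\bibitem{branch}
T.~Kavitha, T.~Kir\'aly, J.~Matuschke, I.~Schlotter and U.~Schmidt-Kraepelin,
Popular branchings and their dual certificates, {\em Math. Program.} 192 (2022), 567--595.

\bibitem{assign}
T.~Kavitha, T.~Kir\'aly, J.~Matuschke, I.~Schlotter and U.~Schmidt-Kraepelin,
The popular assignment problem: when cardinality is more important than popularity, {\em Proc. SODA 2022}; full version arXiv:2110.10984.

\bibitem{KMSY}
T.~Kavitha, K.~Makino, I.~Schlotter and Y.~Yokoi,
Arborescences, colorful forests, and popularity, {\em Proc. SODA 2024}; arXiv:2310.19455.

\bibitem{KN}
T.~Kavitha and M.~Nasre,
Optimal popular matchings, {\em Discrete Appl. Math.} 157 (2009), 3181--3186.

\bibitem{MH}
T.~Matsui and T.~Hamaguchi,
Characterizing a set of popular matchings defined by preference lists with ties, arXiv:1601.03458.

\bibitem{MI}
E.~McDermid and R.~W. Irving,
Popular matchings: structure and algorithms, {\em J. Comb. Optim.} 22 (2011), 339--358.

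\bibitem{Mestre}
J.~Mestre,
Weighted popular matchings, {\em ACM Trans. Algorithms} 10 (2014); arXiv:0707.0546.

\bibitem{Sch}
A.~Schrijver,
{\em Combinatorial Optimization: Polyhedra and Efficiency}, Springer, 2003.

\end{thebibliography}

\end{document}
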